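# Capacity Provisioning with Flow Time and Quadratic Switching Cost: A Counterexample and the Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online problem of choosing the number of active servers to minimize flow time plus quadratic switching cost is revisited, for jobs of equal size. The main theorem of Vaze and Nair asserts that a square-root rule is 20-competitive. That theorem is false, so no proof of it at full strength is possible: a constant stream of jobs refutes it in a few lines. The constant 20 is recovered, by a short argument without duality, against a different benchmark. For the original benchmark, no online algorithm has a constant ratio. When at most $N$ jobs arrive per slot and $N$ is known, the optimal competitive ratio is shown to be $\Theta(N^{3/13})$, while that of the square-root rule is $\Theta(N)$.

## 1 Introduction

Capacity provisioning asks how many servers a data center should run when demand is uncertain and changing that number is costly [2]. Vaze and Nair [1] study a version in which unfinished jobs carry over between slots. With $n(t)$ outstanding jobs and $s(t)$ active servers in slot $t$, the cost is

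$$C=\sum_t n(t)+\alpha\sum_t\big(s(t)-s(t-1)\big)^2, \tag{1}$$

where $\alpha>0$ and active servers may not idle. The competitive ratio of an online algorithm is the worst-case ratio of its cost to that of the offline optimum $\mathsf{OPT}$.

The main theorem of [1] states that an algorithm $\mathsf{alg}$, which runs about $\beta\sqrt{n(t)/\alpha}$ servers, has competitive ratio at most 20 for $\beta=2.177$. Our aim was to simplify its proof. **This cannot be done, because the theorem is false.** We disprove it and establish what holds in its place.

### 1.1 Prior Work

#### 1.1.1 Switching cost without a queue

For one-dimensional online convex optimization with linear switching cost, ratios of 3 [2] and 2 [3] are achievable. With quadratic switching cost, bounded ratios are known for strongly convex costs and are impossible for general convex costs [4].

#### 1.1.2 Switching cost with a queue

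Rutten and Mukherjee [5] give a 5-competitive algorithm for flow time, power and linear switching cost, in a fluid model that permits idling. Adnan et al. [6] consider deadlines and linear switching cost, and postpone work in order to fill later dips in demand.

#### 1.1.3 Speed scaling

In speed scaling, the charge is for the speed itself and not for its changes. Making the power proportional to the number of outstanding jobs is then constant competitive [7, 8]. For quadratic power, this is a square-root rule. Dual-fitting analyses of flow time objectives appear in [9, 10].

### 1.2 Comparison with Prior Work

The closest work is [1], whose proof follows the Lagrangian method of [10]. Remark 1 locates the error in it. Our Theorem 2 keeps the idea, from [1, 10], of bounding a job's remaining delay through the current queue length. It needs no dual variables, monotonicity lemma or busy cycles.

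Theorem 3 uses several familiar devices: random inputs for lower bounds [11], saving work for a dip in demand [6], spreading work evenly over a window [12], and a signed version of Huber's function [13]. We are not aware of an earlier correction to [1], or of an earlier determination of the optimal ratio. None of our proofs relies on a cited result.

### 1.3 Our Contributions

Let at most $N$ jobs arrive per slot. Constants in asymptotic notation depend only on $\alpha$, the job size and, for $\mathsf{alg}$, the parameter $\beta$.

1. For every $\alpha$, $\beta$ and job size, the competitive ratio of $\mathsf{alg}$ is $\Omega(N)$, and hence unbounded (Theorem 1).
2. The factor 20 does hold if the benchmark pays for $s(t)^2$ in place of $(s(t)-s(t-1))^2$. Consequently, with $\beta=2.177$, the ratio of $\mathsf{alg}$ for (1) is $\Theta(N)$ (Theorem 2).
3. Changing the algorithm cannot rescue the claim. Every online algorithm, even a randomized one, has ratio $\Omega(N^{3/13})$. A deterministic algorithm that is given $N$ attains this order (Theorem 3).

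## 2 Worst-Case Input

### 2.1 Model

We use the model of [1]. At the start of slot $t\ge1$, $a(t)$ jobs arrive. There are $J<\infty$ jobs in all, and each needs $w$ slots of service, where $w$ is a positive integer. In any slot, a server handles at most one job and a job uses at most one server. Preemption and migration are allowed.

A job is outstanding from its arrival slot through its completion slot. The number of these slots is its flow time. We write (1) as $C=F+\alpha G$, where $F=\sum_t n(t)\ge wJ$ is the total flow time.

All schedules obey the *work neutrality* constraint $\sum_{\tau\le t}s(\tau)\le w\sum_{\tau\le t}a(\tau)$ for every $t$. Since all jobs must finish, this means that every active server processes a job.

For an online algorithm $\mathcal A$, let $\mu_{\mathcal A}(N)$ be the supremum of $\mathbb E[C_{\mathcal A}]/C_{\mathsf{OPT}}$ over nonempty inputs with $a(t)\le N$ for all $t$.

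All sequences vanish for $t\le0$. We write

$$\Delta u(t)=u(t)-u(t-1),\qquad \mathsf Su(t)=\sum_{\tau\le t}u(\tau).$$

A nonnegative integer sequence $p$ with total $J$ and $\mathsf Sp\le\mathsf Sa$ defines a schedule: start $p(t)$ jobs in slot $t$ and run them without interruption. Then $s(t)=p(t)+\dots+p(t-w+1)$, and $\mathsf S(a-p)(t)$ jobs wait in slot $t$. Hence

$$F=wJ+\|\mathsf S(a-p)\|_1,\qquad G\le w^2\|\Delta p\|_2^2. \tag{2}$$

### 2.2 The Square-Root Algorithm

For $\beta\ge1$, put $\bar\alpha=\max\{\alpha,1\}$ and $\gamma=\beta/\sqrt{\bar\alpha}$.

**Algorithm $\mathsf{alg}$ [1]:** Use $s(t)=\phi(n(t))$ servers, where $\phi(n)=\lceil\min\{n,\gamma\sqrt n\}\rceil$. Serve the jobs with the least remaining work, breaking ties by arrival time.

**Theorem 1.** *For all $\alpha,\beta,w$ and $N$,*

$$\mu_{\mathsf{alg}}(N)\ge\frac{B}{wN},\qquad\text{where } B=\left\lfloor\frac{\bar\alpha(N-1)^2}{\beta^2}\right\rfloor.$$

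*In particular, the competitive ratio of $\mathsf{alg}$ is unbounded.*

*Proof.* Let $N$ jobs arrive in each of the slots $1,\dots,T$. Taking $p=a$ in (2) gives $C_{\mathsf{OPT}}\le wNT+2\alpha w^2N^2$.

The function $\min\{n,\gamma\sqrt n\}$ has slope at most 1, so $n-\phi(n)$ is nondecreasing on the nonnegative integers. Also, $\phi(k)\le N-1$ for $k\le B$. At most $s(t)$ jobs finish in slot $t$. So if $t<T$, $k\le B$ and $n(t)\ge k$, then

$$n(t+1)\ge n(t)-\phi(n(t))+N\ge k-\phi(k)+N\ge k+1.$$

By induction, $n(t)\ge\min\{t,B\}$ for $1\le t\le T$. Therefore

$$\frac{C_{\mathsf{alg}}}{C_{\mathsf{OPT}}}\ge\frac{B(T-B)}{wNT+2\alpha w^2N^2}.$$

Let $T\to\infty$. ∎

For a concrete instance, take $\alpha=w=1$, $\beta=2.177$, $N=110$ and $T=10^5$. Then $B=2506$, and the ratio is at least

$$\frac{244{,}319{,}964}{11{,}024{,}200}>22.$$

The proof counts only the flow time of $\mathsf{alg}$, and $T$ is arbitrary. It therefore still applies if the final shutdown is free or an additive constant is allowed.

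**Remark 1.** To bound the Lagrangian, the appendix of [1] expands the switching cost of a comparison schedule $x$. The correct expansion is

$$-\big(x(t)-x(t-1)\big)^2=-x(t)^2+\big[\,2x(t)x(t-1)-x(t-1)^2\,\big].$$

In [1], the bracket appears with the opposite sign, and its sum is then dropped as being of lower order than the flow time of $\mathsf{alg}$. For constant $x$, however, the bracket cancels $-x(t)^2$ completely. The simulations in [1] agree with Theorem 1: for $\alpha=\beta=1$, arrival rates $5,10,15,20$ give costs of about $22,92,211,377$, which grow quadratically.

Dropping the bracket amounts to charging the benchmark for the square of its speed. For that benchmark, which can be far more expensive than (1), the constant 20 has a short proof.

**Theorem 2.** *Let $\beta=2.177$. For any input and any schedule $o$, with flow time $F_o$ and $E_o=\sum_t s_o(t)^2$,*

$$C_{\mathsf{alg}}\le20\,(F_o+\bar\alpha E_o).$$

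*Consequently, $\mu_{\mathsf{alg}}(N)\le20(1+\bar\alpha wN)$.*

*Proof.* Number the jobs in order of arrival. Since sizes are equal, $\mathsf{alg}$ always serves the lowest-numbered outstanding jobs, up to relabelling identical jobs.

Fix a job $j$ with arrival slot $r_j$. For $\tau\ge r_j$, let $V(\tau)$ be the work remaining on lower-numbered jobs at the start of slot $\tau$. Then $V$ is nonincreasing and $V(\tau)\le wn(\tau)$. If $j$ waits in slot $\tau$, then $1\le s(\tau)<n(\tau)$, so

$$V(\tau)-V(\tau+1)=s(\tau)\ge\gamma\sqrt{V(\tau)/w}.$$

Thus $\sqrt V$ falls by at least $\gamma/(2\sqrt w)$ in each such slot. For every $t\ge r_j$, the flow time of $j$ therefore satisfies

$$f_j\le(t-r_j)+w+\frac{2w}{\gamma}\sqrt{n(t)}.$$

Average this over the $w$ slots in which $o$ serves $j$. If $f_j^o\ge w$ is the flow time of $j$ under $o$, the average of $(t-r_j)+w$ is at most $f_j^o+w/2\le\frac32f_j^o$. Summing over $j$ and applying the AM–GM inequality,

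$$F\le\frac32F_o+\frac2\gamma\sum_t s_o(t)\sqrt{n(t)}\le\frac32F_o+\frac F5+\frac{5E_o}{\gamma^2}.$$

Hence $F\le\frac{15}{8}F_o+\frac{25}{4\beta^2}\bar\alpha E_o$.

Next, $s(t)^2\le\gamma^2n(t)+2s(t)$ and $\sum_t s(t)=\sum_t s_o(t)\le E_o$. So $G\le2\sum_t s(t)^2\le2\gamma^2F+4E_o$, and

$$C_{\mathsf{alg}}\le(1+2\beta^2)F+4\bar\alpha E_o\le19.7\,F_o+17.9\,\bar\alpha E_o.$$

For the last assertion, let $o$ start each job on arrival. Then $F_o=wJ\le C_{\mathsf{OPT}}$ and $E_o\le wN\cdot wJ$. ∎

### 2.3 The Optimal Competitive Ratio

We now consider arbitrary online algorithms. Rounding $N$ up or down to a thirteenth power affects only constants, so let

$$N=m^{13},\qquad h=m^3,\qquad L=m^4$$

for a positive integer $m$. Note that $Nh=L^4$, $N=mL^3$ and $L^3=h^4$. Let $M_ku(t)=\frac1k\sum_{i=0}^{k-1}u(t-i)$ denote the moving average over $k$ slots.

**Algorithm $\mathcal A_{\rm cap}$:** In each slot $t$, perform the following steps.

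1. **Cap.** Pass the arrivals through a virtual queue $Q$ with output $b$:
$$b(t)=\min\{Q(t-1)+a(t),\ M_La(t)+2L^3\},\qquad Q(t)=Q(t-1)+a(t)-b(t).$$
2. **Smooth.** Set $y(t)=M_hM_hb(t)$.
3. **Round.** Start $p(t)=\lceil\mathsf Sy(t)\rceil-\lceil\mathsf Sy(t-1)\rceil$ jobs and run them without interruption.

Since $\mathsf Sy\le\mathsf Sb\le\mathsf Sa$ and $\mathsf Sa$ is integral, no job starts before it arrives. The virtual queue eventually empties, so every job is started.

**Theorem 3.** *Fix any $\alpha>0$ and $w\ge1$.*

*(a) Every online algorithm $\mathcal A$ has $\mu_{\mathcal A}(N)=\Omega(N^{3/13})$, even if it is randomized and knows $N$.*

*(b) $\mu_{\mathcal A_{\rm cap}}(N)=O(N^{3/13})$.*

Both parts are proved in full in the Appendix.

*Discussion:* The intuition for the exponent is as follows. On a stream of rate $N$, keeping $h$ slots' worth of jobs in reserve multiplies the flow time by about $h$. A pause in arrivals somewhat longer than $h$ exhausts the reserve and forces a switching cost of order $N^2/h$. Foreseeing the pause, $\mathsf{OPT}$ builds its reserve just beforehand, over $L=(Nh)^{1/4}$ slots, at a cost of order $(Nh)^{5/4}$. The two ratios balance when $h=(N^2/h)/(Nh)^{5/4}$, that is, when $h=N^{3/13}$.

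## 3 Conclusions

Under work neutrality, flow time plus quadratic switching cost admits no constant competitive algorithm. The square-root rule is within a factor of 20 of a speed-scaling benchmark, but its ratio for (1) is linear in the peak arrival rate $N$. The best possible order is $N^{3/13}$. Our matching algorithm is given $N$, and we have not optimized the dependence on $\alpha$ and $w$. The linear-cost and stochastic results of [1] are not examined here.

## Appendix A: Proof of Theorem 3(a)

Assume $m\ge12$. The input has $R\ge m^6$ consecutive *epochs*. An epoch consists of $2L$ slots followed by $L$ *rounds* of $14h$ slots each, so its length is at most $16hL$.

Independently in each epoch, choose one round uniformly at random and call its last $12h$ slots the *gap*. No jobs arrive in a gap, and $N$ jobs arrive in every other slot of the epoch.

**Offline cost.** Start $N$ jobs in every slot of every epoch, gaps included, except in the $2L-1$ slots just before each gap. In those slots, start

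$$N-12L^2i\ \text{ jobs},\qquad i=1,2,\dots,L,\dots,2,1.$$

These numbers are nonnegative because $N=mL^3\ge12L^3$. The number of jobs held back is $12L^4=12hN$, which is exactly the number started during the gap. So the schedule is feasible.

An epoch contains at most $16hLN=16L^5$ jobs. Waiting occurs in at most $2L+12h\le14L$ of its slots, with at most $12L^4$ jobs waiting in each. Also,

$$\|\Delta p\|_2^2=2N^2+R\cdot2L(12L^2)^2\le290RL^5.$$

By (2), for every choice of the gaps,

$$C_{\mathsf{OPT}}\le(16w+168+290\alpha w^2)\,Rm^{20}. \tag{3}$$

**Online cost.** Fix an epoch, and condition on the earlier epochs and on the algorithm's random bits. Let $I$ be the round containing the gap.

Define the *reference run* as the algorithm's run when $N$ jobs arrive in every slot of this epoch. Fix a round $i$ and number its slots $1,\dots,14h$. If $I\ge i$, the actual run agrees with the reference run through slot $2h$ of this round.

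*Case 1: in the reference run, $n(t)>Nh/2$ for all $h<t\le2h$.* The expected cost of round $i$ is then at least

$$\Pr(I\ge i)\,Nh^2/2=\Pr(I\ge i)\,m^{19}/2.$$

*Case 2: in the reference run, $n(\tau)\le Nh/2$ for some $h<\tau\le2h$.* Suppose $I=i$. At least half of the $Nh$ jobs arriving in slots $1,\dots,h$ finish before $\tau$. So some slot among $1,\dots,2h$ has $s\ge wN/4$.

At most $n(\tau)+Nh\le3Nh/2$ jobs are available during the gap. Since servers cannot idle, one of its $12h$ slots has $s\le wN/8$. By Cauchy–Schwarz, the switching cost between these two slots is at least $\alpha(wN/8)^2/(14h)$. As $\Pr(I=i)=1/L$, the expected cost of round $i$ is at least

$$\frac{\alpha w^2N^2}{896\,hL}=\frac{\alpha w^2}{896}\,m^{19}.$$

Put $\kappa=\min\{1/2,\alpha w^2/896\}$. In both cases, round $i$ costs at least $\kappa m^{19}\Pr(I\ge i)$ in expectation. Since $\sum_i\Pr(I\ge i)\ge L/2$, the total expected cost is at least $\kappa Rm^{23}/2$.

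This bound must hold for some fixed choice of the gaps. Comparing with (3) gives $\mu_{\mathcal A}(N)=\Omega(m^3)=\Omega(N^{3/13})$. ∎

## Appendix B: Proof of Theorem 3(b)

Write $\Delta_ku(t)=u(t)-u(t-k)$ and $z^+=\max\{z,0\}$. The operators $\Delta$, $\Delta_k$ and $M_k$ commute, and $\Delta M_k=\Delta_k/k$. In both the $\ell_1$ and $\ell_2$ norms, $\|M_ku\|\le\|u\|$ and $\|\Delta_ku\|\le k\|\Delta u\|$. Moreover,

$$\mathsf S(u-M_ku)(t)=\sum_{i=0}^{k-1}\frac{k-1-i}{k}\,u(t-i), \tag{4}$$

where the weights are nonnegative and sum to $(k-1)/2$.

Let the subscript $o$ refer to $\mathsf{OPT}$, and put

$$K=F_o+G_o,\qquad x=s_o/w,\qquad q=\mathsf S(a-x).$$

Then $wJ\le K\le\max\{1,1/\alpha\}\,C_{\mathsf{OPT}}$ and $\|\Delta x\|_2^2\le G_o$. Since $wq(t)$ is the work that $\mathsf{OPT}$ has left after slot $t$, we have $0\le q\le n_o$, and so $\|q\|_1\le F_o$.

We track the lead $Z$ of the virtual queue over $\mathsf{OPT}$, and the set $\Lambda$ of slots in which it lags. Define

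$$Z=q-Q=\mathsf S(b-x),\qquad \Lambda=\{t:Z(t)<0\},\qquad g=\big(|M_La-x|-L^3\big)^+.$$

Both $Z$ and $g$ have finite support. The cap on $b$ gives

$$\Delta Z=b-x\le M_La-x+2L^3\le3L^3+g. \tag{5}$$

**Lemma 4.** *$\|g\|_1\le2K/L$ and $|\Lambda|\le2K/L^4$.*

*Proof.* Let $v=M_Lx-x=-\frac1L\sum_{i<L}\Delta_ix$, so that $\|v\|_2\le L\|\Delta x\|_2$. Since $a=x+\Delta q$, we have $M_La-x=\Delta_Lq/L+v$. Using $(|v|-L^3)^+\le v^2/L^3$,

$$\|g\|_1\le\frac{2\|q\|_1}{L}+\frac{\|v\|_2^2}{L^3}\le\frac{2F_o+G_o}{L}\le\frac{2K}{L}.$$

If $t\in\Lambda$, then $Q(t)>0$, so $b(t)$ equals its cap and $\Delta Z(t)\ge L^3-g(t)$. On the other hand, $\Delta Z$ has negative sum over each maximal interval of $\Lambda$. Hence $L^3|\Lambda|\le\|g\|_1$. ∎

**Lemma 5.** *The flow time of $\mathcal A_{\rm cap}$ is at most $4hK$.*

*Proof.* Let $U=\mathsf S(a-M_La)$. By (4), $0\le U\le NL$. Since

$$Q(t)=\big(Q(t-1)+\Delta U(t)-2L^3\big)^+,$$

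induction gives $Q\le U\le NL$. Outside $\Lambda$ we have $Q\le q$. So, by Lemma 4,

$$\|Q\|_1\le\|q\|_1+NL|\Lambda|\le(1+2m)K.$$

Applying (4) twice gives $\|\mathsf S(b-y)\|_1=(h-1)J$. As $\mathsf Sp\ge\mathsf Sy$, (2) yields

$$F\le wJ+\|Q\|_1+(h-1)J\le(1+2m+h)K\le4hK.\qquad∎$$

**Lemma 6.** *The starts of $\mathcal A_{\rm cap}$ satisfy $\|\Delta p\|_2\le44\sqrt{hK}$.*

*Proof.* Put $D=3L^4$ and define

$$d=\min\{|\Delta_hZ|,D\},\qquad \rho=\min\{|Z|,D\},\qquad \Psi(z)=\int_0^z\min\{|\xi|,D\}\,d\xi.$$

*Step 1: bounding $d$.* Outside $\Lambda$ we have $0\le Z\le q$, so $\|\rho\|_1\le\|q\|_1+D|\Lambda|\le7K$. On any interval, the integrand of $\Psi$ is largest at an endpoint. Hence (5) gives

$$\big(\Psi(Z(t))-\Psi(Z(t-1))\big)^+\le\big(3L^3+g(t)\big)\max\{\rho(t-1),\rho(t)\}.$$

The total increase of the sequence $\Psi(Z)$ is thus at most $6L^3\|\rho\|_1+D\|g\|_1\le48L^3K$. This sequence starts and ends at zero, so $\|\Delta\Psi(Z)\|_1\le96L^3K$.

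Over any interval of length $\delta\le D$, the integral of $\min\{|\xi|,D\}$ is at least $\delta^2/4$. Therefore $d^2\le4|\Delta_h\Psi(Z)|$ pointwise, and

$$\|d\|_2^2\le4h\,\|\Delta\Psi(Z)\|_1\le384\,hL^3K=384\,h^5K. \tag{6}$$

*Step 2: smoothing.* Since $b=x+\Delta Z$,

$$\Delta y=M_hM_h\Delta x+h^{-2}\Delta_h\Delta_hZ. \tag{7}$$

Since $0\le b\le N+2L^3\le3N$, we also have

$$|\Delta y|=|\Delta_hM_hb|/h\le3N/h=D/h^2. \tag{8}$$

It follows that

$$|\Delta y(t)|\le|M_hM_h\Delta x(t)|+h^{-2}\big(d(t)+d(t-h)\big).$$

Indeed, use (8) if $d(t)$ or $d(t-h)$ equals $D$, and (7) otherwise. By (6),

$$\|\Delta y\|_2\le\sqrt K+2h^{-2}\|d\|_2\le41\sqrt{hK}.$$

*Step 3: rounding.* We have $|p-y|\le1$, so $\|p-y\|_2^2\le\|p\|_1+\|y\|_1=2J\le2K$. Hence

$$\|\Delta p\|_2\le\|\Delta y\|_2+2\sqrt{2K}\le44\sqrt{hK}.\qquad∎$$

Combining Lemmas 5 and 6 with (2),

$$C_{\mathcal A_{\rm cap}}\le(4+44^2\alpha w^2)\,hK\le(4+44^2\alpha w^2)\max\{1,1/\alpha\}\,N^{3/13}\,C_{\mathsf{OPT}},$$

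which proves Theorem 3(b). ∎
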